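# Reasoning in $\mathcal{BALC}$ over a Fixed Schema: Optimal Structured Circuits in Terms of Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the probabilistic description logic $\mathcal{BALC}$, axioms of $\mathcal{ALC}$ hold in contexts distributed according to a Bayesian network. Botha, Meyer and Peñaloza reduce reasoning to the set of inconsistent worlds, which they find by a doubly exponential tableau or by enumerating all worlds. We fix a schema, that is, the inclusions, concepts and roles that may be used, and let the ABox, the contexts and the network vary. For a knowledge base of size $n$ and treewidth $k$, we compile the inconsistent worlds into a structured arithmetic circuit of size $F(k)\cdot n$. We also compute their exact probability, and decide consistency, in time $F(k)\cdot\mathrm{poly}(n)$. The factor $F(k)$ is $2^{O(k)}$, $2^{O(k\log k)}$ or $2^{O(k^2)}$ when classical ABox inconsistency, for every subset of the inclusions, is respectively first-order definable, Datalog definable, or on the tractable side of the constraint satisfaction dichotomy. Otherwise it is $2^{2^{O(k)}}$. For every schema that admits an inconsistent ontology, the first bound that applies is optimal for structured circuits, up to the hidden constant. Under the Exponential Time Hypothesis, the last bound is also optimal for deciding consistency.

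## 1 Introduction

Description logics (DLs) describe an application domain through general terminological axioms and assertions about individuals. When some of this knowledge holds only under uncertain circumstances, each axiom can be labelled with a context, and the distribution of the contexts given by a Bayesian network (BN). This approach was developed for $\mathcal{EL}$ by Ceylan and Peñaloza (2017), and for $\mathcal{ALC}$ by Botha, Meyer and Peñaloza (2020), who call their logic $\mathcal{BALC}$.

The central object in $\mathcal{BALC}$ is the context $\phi^\bot_{\mathcal K}$ that describes the worlds in which a knowledge base (KB) $\mathcal K$ is contradictory. Botha et al. compute it with a tableau that takes doubly exponential time. They prove that consistency is ExpTime-complete, the upper bound coming from an enumeration of all worlds. They leave for future work a compact representation of $\phi^\bot_{\mathcal K}$ that supports weighted model counting.

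Consider a survey of a town's water supply. Its terminology is small and stable, while its assertions and random variables are numerous but interact only locally. It is then natural to fix the terminology and to measure the interaction by the treewidth $k$. Generic methods give circuits of linear size in this setting (Amarilli et al. 2015; Capelli and Mengel 2019), with a factor doubly exponential in $k$. Such a factor is unavoidable for quantified satisfiability and projected counting under the Exponential Time Hypothesis, ETH (Lampis and Mitsou 2017; Fichte et al. 2018). Those results do not say which terminologies require it.

Other related work addresses different questions. Jung and Lutz (2012) classify the data complexity of probabilistic queries in light-weight DLs. Lazzari et al. (2026) and Mashkova et al. (2026) compile ontologies into circuits for learning. The algorithms for tractable constraint satisfaction problems (Bulatov 2017; Zhuk 2020, 2026) apply to one world at a time.

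In this paper we determine the dependence on $k$ of the size of structured circuits for every fixed schema. Four cases occur, and they match a familiar hierarchy of classical ABox reasoning. In particular, whenever classical reasoning is tractable, the double exponential drops to $2^{O(k^2)}$, both for compilation and for exact probabilistic reasoning. Our lower bounds on circuit size are unconditional. We bound the running time of arbitrary algorithms from below only in the fourth case, and under ETH. The schema has to be fixed, because $\mathcal{ALC}$ is ExpTime-hard even without individuals.

The algorithm is a dynamic program that keeps only the relations with nonzero Möbius function. The connection between Möbius functions and the rank of intersection matrices is classical (see Lovász and Saks 1993), and low rank was exploited on tree decompositions by Bodlaender et al. (2015). The main new step is that, in a Taylor algebra, each such $k$-ary relation is generated by $O(k)$ tuples.

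## 2 Preliminaries

We recall the logic and the algebraic facts that we need. We write $[k]=\{1,\dots,k\}$, and $[\![\cdot]\!]$ for the 0/1 truth value of a statement.

### 2.1 The Logic $\mathcal{BALC}$

An $\mathcal{ALC}$ axiom is a general concept inclusion (GCI) $C\sqsubseteq D$, or an assertion $C(a)$ or $r(a,b)$, with the usual semantics. Let $V$ be a finite set of finite-valued random variables. A *world* assigns a value to each variable, and a *context* is a conjunction of literals $X=x$.

A *KB* $\mathcal K=(\mathcal O,\mathcal B)$ consists of a finite set $\mathcal O$ of axioms $\alpha^\kappa$ labelled by contexts, and a BN $\mathcal B$ over $V$ with rational tables. The probability $P_{\mathcal B}(\omega)$ of a world is the product of the table entries that it selects. The *restriction* $\mathcal O_\omega=\{\alpha\mid\alpha^\kappa\in\mathcal O,\ \omega\models\kappa\}$ consists of a TBox $\mathcal T_\omega$ and an ABox $\mathcal A_\omega$.

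A probabilistic model distributes the mass $P_{\mathcal B}(\omega)$ of each world over finitely many models of $\mathcal O_\omega$. We identify $\phi^\bot_{\mathcal K}$ with the set of worlds whose restriction is inconsistent. Then $\mathcal K$ is consistent iff $P_{\mathcal B}(\phi^\bot_{\mathcal K})=0$ (Botha et al. 2020).

### 2.2 Finite Algebras

All algebras are finite and idempotent. A *subpower* of $A$ is a possibly empty subuniverse $R\le A^k$. We write $\mathrm{Sg}(X)$ for the subuniverse generated by $X$, and $\mathrm{pr}$ for projections. A relation is *subdirect* in a product if it projects onto each coordinate set.

A *factor* of $A$ is a quotient of a subalgebra, with at least two elements. The algebra $A$ is *Taylor* if it has no two-element factor whose operations are all projections. An algebra is *affine* if it carries an abelian group structure in which every operation has the form $\sum_l\alpha_lx_l$, for endomorphisms $\alpha_l$. An algebra without affine factors is therefore Taylor.

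A nonempty subuniverse $B$ *absorbs* $A$ if some term $t$ takes a value in $B$ whenever at most one argument lies outside $B$. An algebra is *absorption-free* if no proper subuniverse absorbs it. Absorption passes to images and preimages under surjective homomorphisms, and to nonempty intersections with subalgebras. Quotients of absorption-free algebras are thus absorption-free. So are products: an absorbing subuniverse of $X\times E$ projects onto $X$, and each of its fibres absorbs $E$.

**Theorem 1 (known).** *Let $A$ be Taylor, and let $X,E$ be finite algebras in the variety it generates, with $E$ absorption-free.*

(a) *For every prime $q>|A|$, $A$ has a* cyclic *term, satisfying $c(x_1,\dots,x_q)=c(x_2,\dots,x_q,x_1)$.*

(b) *If $X$ is absorption-free and $S\le X\times E$ is subdirect and connected as a bipartite graph, then $S=X\times E$.*

(c) *If $S\le X\times E$ is subdirect, then $\{x\mid\{x\}\times E\subseteq S\}$ is empty or absorbs $X$.*

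(d) *If $E$ is simple and not affine, then every $S\le E^m$, $m\ge2$, whose binary projections are all full equals $E^m$.*

Parts (a) and (b) are due to Barto and Kozik (2012). Part (c) is Proposition 4.3 of Barto et al. (2021), where it is credited to Zhuk. Part (d) follows from (b) and their Theorems 3.4 and 4.7 and Proposition 4.8.

**Lemma 2.** *Let $X,E$ be as above, both absorption-free, with $E$ simple. A subdirect $S\le X\times E$ is either full or the graph of a homomorphism $X\to E$. Every subdirect subalgebra of $X\times E^m$ is absorption-free.*

*Proof.* Connectivity in $S$ induces a congruence on $E$. If this is equality, $S$ is the graph of a function. Otherwise $S$ is connected, and Theorem 1(b) applies. By induction on $m$, a subdirect subalgebra of $X\times E^m$ is then isomorphic to some $X\times E^{m'}$. ∎

## 3 Schemas, Width and Circuits

We first separate the fixed part of a KB from the part that varies.

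**Definition 3 (schema).** A *schema* $\mathfrak S$ consists of a TBox $\mathcal T$ and finite sets of concepts and role names. An ontology or KB is *over* $\mathfrak S$ if its GCIs belong to $\mathcal T$ and its assertions use only these concepts and roles. Both GCIs and assertions may carry arbitrary contexts.

An ABox over $\mathfrak S$ is a relational structure, with a unary relation for each permitted concept and a binary relation for each role. The following translation is well known (see Bienvenu et al. 2014).

**Lemma 4.** *For every consistent $\mathcal T'\subseteq\mathcal T$ there is a finite structure $\mathbb B$ such that, for each ABox $\mathcal A$ over $\mathfrak S$, $\mathcal T'\cup\mathcal A$ is consistent iff there is a homomorphism $\mathcal A\to\mathbb B$.*

*Proof.* The elements of $\mathbb B$ are the sets of subconcepts of $\mathfrak S$ that hold at some point of a model of $\mathcal T'$. A concept is interpreted by the sets containing it. A role $r$ contains $(b,b')$ if $\forall r.D\in b$ implies $D\in b'$, and $D\in b'$ implies $\exists r.D\in b$, for all subconcepts of these forms.

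A model of $\mathcal T'\cup\mathcal A$ yields a homomorphism. Conversely, given a homomorphism, take for each individual a disjoint model with a point realising its image, and add the asserted edges between these points. By induction, the new edges change the extension of no subconcept. ∎

We take $\mathbb B$ to be a core, so that all its endomorphisms are automorphisms. The *algebra of* $\mathcal T'$ has the same universe as $\mathbb B$. Its operations are the idempotent polymorphisms, that is, the idempotent homomorphisms $\mathbb B^m\to\mathbb B$.

**Definition 5 (level).** The *level* of $\mathcal T'\subseteq\mathcal T$ is the number of the first case that applies:

1. $\mathcal T'$ is inconsistent, or the structures that map to $\mathbb B$ form a first-order definable class;
2. its algebra has no affine factor;
3. its algebra is Taylor;
4. its algebra is not Taylor.

The level of $\mathfrak S$ is the largest level of a subset of $\mathcal T$.

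The level of $\mathcal T'$ is at most 2 iff ABox inconsistency is definable in Datalog (Barto and Kozik 2014). ABox consistency is in P up to level 3, and NP-complete at level 4 (Bulatov 2017; Zhuk 2020). These results explain the levels, but our proofs do not use them.

**Example 6.** Permit assertions of concept names, their negations, and roles. The GCI $\mathsf{Pipe}\sqsubseteq\forall\mathsf{contains}.\neg\mathsf{Lead}$ gives level 1. The GCI $\mathsf{Polluted}\sqsubseteq\forall\mathsf{feeds}.\mathsf{Polluted}$ expresses reachability and gives level 2. For level 3, take a single GCI saying that an even number of $A_1,A_2,A_3$ hold, and that each role $r_{ij}$ copies the truth value of $A_i$ to $A_j$. Its ABoxes encode linear equations modulo 2. A TBox expressing 3-colourability gives level 4.

**Definition 7 (width).** The *graph* of a KB has a vertex for each individual, and $\max(1,\lceil\log_2 v\rceil)$ vertices for each variable with $v$ values. The individuals and context variables of each axiom form a clique. So does each variable together with its parents in the BN. The *width* of the KB is the treewidth of this graph plus one.

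**Definition 8 (structured circuit).** A *variable tree* is a rooted binary tree in which every variable labels one leaf, and no leaf has two labels. A *structured circuit* attaches gates to its nodes. A gate at a leaf is a function of the leaf's variable, or a constant if there is none. A gate at an inner node is a rational linear combination of products $gh$, with $g$ a gate of the left child and $h$ a gate of the right child. The output is a gate at the root. The *size* is the number of gates and products. A circuit *for* $\phi^\bot_{\mathcal K}$ computes its indicator function.

Up to polynomial overhead, this model includes ordered decision diagrams and sentential decision diagrams. It supports weighted model counting: replace each leaf gate by the weighted sum of its values, and evaluate. We can now state the main result.

**Theorem 9.** *Fix a schema $\mathfrak S$, and read $F$ and $F'$ from its level. The hidden constants depend on $\mathfrak S$.*

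| level | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $F(k)$ | $2^{O(k)}$ | $2^{O(k\log k)}$ | $2^{O(k^2)}$ | $2^{2^{O(k)}}$ |
| $F'(k)$ | $2^{\Omega(k)}$ | $2^{\Omega(k\log k)}$ | $2^{\Omega(k^2)}$ | $2^{2^{\Omega(k)}}$ |

1. *Given a KB $\mathcal K$ over $\mathfrak S$ of size $n$ and width $k$, time $F(k)\cdot\mathrm{poly}(n)$ suffices to build a structured circuit for $\phi^\bot_{\mathcal K}$ of size $F(k)\cdot n$, to compute $P_{\mathcal B}(\phi^\bot_{\mathcal K})$, and to decide consistency.*
2. *Suppose that some ontology over $\mathfrak S$ is inconsistent. For every large $k$ there is a KB over $\mathfrak S$ of width at most $k$ for which all structured circuits for $\phi^\bot_{\mathcal K}$ have size at least $F'(k)$. The KB has size $\mathrm{poly}(k)$ at levels 1 and 2, and $2^{O(k)}$ at levels 3 and 4.*
3. *At level 4, consistency cannot be decided in time $2^{2^{o(k)}}\mathrm{poly}(n)$ unless ETH fails.*

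## 4 Essential Subpowers

The obvious dynamic program records which assignments to a bag extend to the part of the ABox below it. There can be doubly exponentially many such relations. We will need only the following ones.

**Definition 10 (essential).** For $Z\le A^k$, let $\mu(Z)=\sum_{X:\,\mathrm{Sg}(X)=Z}(-1)^{|X|}$. We call $Z$ *essential* if $Z\ne\emptyset$ and $\mu(Z)\ne0$.

Since $\sum_{Z\le R}\mu(Z)=[\![R=\emptyset]\!]$, the number $\mu(Z)$ is the Möbius function from $\emptyset$ to $Z$ in the lattice of subuniverses. This section proves the following bound.

**Theorem 11.** *Let $A$ be a fixed Taylor algebra with $d$ elements, and let $k\ge1$. Every essential $Z\le A^k$ is generated by at most $4kd$ tuples, so there are $2^{O(k^2)}$ of them. If $A$ has no affine factor, there are only $2^{O(k\log k)}$.*

Throughout the section, all algebras lie in the variety generated by $A$.

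### 4.1 Common Tuples

Let $R\le A_1\times\dots\times A_k$. A *fork* of $R$ at $j$ is a pair of its tuples that agree on all coordinates below $j$ (cf. Bulatov and Dalmau 2006). Let $\lambda_j(R)$ be the equivalence relation on $\mathrm{pr}_jR$ generated by the pairs of $j$-th entries of these forks. Write $\lambda(R)$ for the list of all $\lambda_j(R)$.

**Lemma 12.** *Let $Y\le R$ both be subdirect in $A_1\times\dots\times A_k$. Suppose that the bipartite graphs $\mathrm{pr}_{ij}Y$ and $\mathrm{pr}_{ij}R$ have the same components, for all $i,j$. Let $E$ be simple and absorption-free, and assume $\lambda(Y)=\lambda(R)$ if $E$ is affine. Then surjective homomorphisms $g,g':R\to E$ that agree on $Y$ are equal.*

*Proof.* Let $c$ be a cyclic term of large arity $q$. A *zigzag* at $j$ is a cyclic sequence $z_1,\dots,z_{2q}$ in $R$ in which $z_{2l-1},z_{2l}$ agree below $j$, and $z_{2l},z_{2l+1}$ agree at $j$. The tuples $c(z_1,z_3,\dots)$ and $c(z_2,z_4,\dots)$ then agree on $[j]$. Thus every homomorphism $h$ that factors through $\mathrm{pr}_{[j]}R$ satisfies
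$$c(h(z_1),h(z_3),\dots)=c(h(z_2),h(z_4),\dots).\tag{1}$$

Suppose that $E$ is affine. The homomorphism $h=g-g'$ vanishes on $Y$. If $h\neq0$, let $j$ be least such that $h$ factors through $\mathrm{pr}_{[j]}R$. Some fork $(r,r')$ at $j$ has $h(r)\ne h(r')$. As $\lambda_j(Y)=\lambda_j(R)$, it extends to a zigzag whose other tuples lie in $Y$, where we pad with forks $(y,y)$. By (1), $c(h(r),0,\dots,0)=c(h(r'),0,\dots,0)$. On $E$, cyclicity and idempotence give $c=\alpha x_1+\dots+\alpha x_q$ with $q\alpha=\mathrm{id}$. So $\alpha$ is injective, a contradiction.

Suppose that $E$ is not affine. We claim that $g$ factors through one coordinate. Let $j$ be least such that it factors through $\mathrm{pr}_{[j]}R$, and assume that it does not factor through coordinate $j$. For each of the two kinds of step in a zigzag, there is then a pair of tuples that allows this step and has different $g$-values.

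The images of zigzags under $g$ form a subalgebra $S\le E^{2q}$ containing all constant tuples. By (1), $S$ omits $(e,e',\dots,e,e')$ for $e\ne e'$. Any two positions of the cycle can be separated by cutting two steps of the same kind. Filling the two resulting arcs with the two tuples of the corresponding pair gives a zigzag with different $g$-values at these positions. By Lemma 2, all binary projections of $S$ are full. This contradicts Theorem 1(d) and proves the claim.

The same argument applies to $g'$, so $g(r)=u(r_i)$ and $g'(r)=u'(r_j)$ for some $i,j$. The maps $u,u'$ take one common value on each component of $\mathrm{pr}_{ij}Y$. These are also the components of $\mathrm{pr}_{ij}R$, so $g=g'$. ∎

The next condition is a variant of the Prague condition of Barto and Kozik (2014).

**Definition 13 (coherence).** Let $R\le A^k$ be nonempty, let $A_i=\mathrm{pr}_iR$, and let $\mathcal Y$ be a nonempty family of subalgebras of $R$ with these same projections. A *pattern* is a cyclic sequence $p=(i_0,Y_1,i_1,\dots,Y_m,i_m=i_0)$ of coordinates and members of $\mathcal Y$. Its digraph $\Gamma_p$ has vertices $(u,b)$ with $u\in\mathbb Z_m$ and $b\in A_{i_u}$. It has an arc $(u-1,y_{i_{u-1}})\to(u,y_{i_u})$ for each $y\in Y_u$. The family is *coherent in* $R$ if, for all $p$ and all $r\in R$, the vertices $(u,r_{i_u})$ lie in one strong component of $\Gamma_p$.

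Coherence has three consequences.

- Every arc lies within a strong component.
- The patterns $(i,Y,j,Y,i)$ show that $\mathrm{pr}_{ij}Y$ and $\mathrm{pr}_{ij}R$ have the same components.
- Vertices $(u,b)$ and $(v,b')$ of one component are joined by walks of every sufficiently large length congruent to $v-u$ modulo $m$.

For the last point, apply coherence to $p$ repeated $s\ge2$ times. This gives a closed walk in $\Gamma_p$ through $(0,r_{i_0})$ of length congruent to $m$ modulo $sm$. As $s$ is arbitrary, every component has period exactly $m$.

**Theorem 14.** *Let $\mathcal Y$ be coherent in $R$. Suppose that $A$ has no affine factor, or that $\lambda(Y)=\lambda(R)$ for all $Y\in\mathcal Y$. Then $\bigcap\mathcal Y\ne\emptyset$.*

*Proof.* We use induction on $|R|$, the case $|R|=1$ being trivial. It suffices to find a nonempty proper subalgebra $R'$ such that the sets $Y'=Y\cap R'$ satisfy the hypotheses in $R'$. Write $\Gamma'_p$ for the digraphs of the new family.

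**Case 1: $R$ is not absorption-free.** This case follows standard absorption arguments (Barto and Kozik 2014; Kozik 2021). We first find a proper absorbing $R'$ such that all $Y'$ have the same unary projections as $R'$.

*Choice of $R'$ when some $A_i$ is not absorption-free.* Consider the pairs $(i,B)$ with $B$ a proper absorbing subuniverse of $A_i$. Draw an arc $(i,B)\to(j,B')$ whenever $B'=\{y_j\mid y\in Y,\ y_i\in B\}\ne A_j$ for some $Y\in\mathcal Y$. Choose $(i,B)$ in a strong component that no arc leaves, and put $R'=\{r\in R\mid r_i\in B\}$.

An arc $(i,B)\to(j,B')$ lies on a cycle. This cycle defines a pattern $p$, together with a set of vertices closed under the arcs of $\Gamma_p$. By coherence, $r_i\in B$ iff $r_j\in B'$ for all $r\in R$. Hence $R'$ and all $Y'$ have $j$-th projection $B'$. If no arc leads from $(i,B)$ to coordinate $j$, they all have $j$-th projection $A_j$.

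*Choice of $R'$ when all $A_i$ are absorption-free.* Let $R'$ be any proper absorbing subuniverse of $R$, witnessed by a term $t$ of arity $s$. It is subdirect. So is each nonempty $Y'$, because it absorbs $Y$. We show by induction on $j$ that $\mathrm{pr}_{[j]}Y$ meets $\mathrm{pr}_{[j]}R'$.

Let $P\neq\emptyset$ be the intersection for $j-1$. For $x,x'\in P$, write $x\to x'$ if $(x,b)\in\mathrm{pr}_{[j]}R'$ and $(x',b)\in\mathrm{pr}_{[j]}Y$ for some $b$. The tuples of $Y$ with prefix in $P$ absorb $Y$, so they project onto $A_j$. Hence every $x$ has a successor, and there is a periodic walk $x_0\to x_1\to\cdots$, say of period $N$.

Applying $t$ to $s-1$ arcs and one pair $(x,x)$ gives an arc, since $x$ extends to a tuple of $Y\subseteq R$. Let all $s$ arguments follow the periodic walk, each pausing once, at different times. This gives a walk of length $s$ from $x_0$ to $x_{s-1}$, and thus a closed walk at $x_0$ of length $1$ modulo $N$. So there is a closed walk of large prime length. The arcs form a subalgebra of $P^2$, and a cyclic term turns this walk into a loop. The loop completes the induction.

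In both situations, let $t$ witness that $R'$ absorbs $R$. It also witnesses that $Y'$ absorbs $Y$.

*Forks.* Assume $\lambda(Y)=\lambda(R)$, and let $(b,b')\in\lambda_j(R')\subseteq\lambda_j(Y)$. Choose $y,y'\in Y'$ with $j$-th entries $b,b'$. Each map $x\mapsto t(y',\dots,y',x,y,\dots,y)$ sends forks of $Y$ to forks of $Y'$. Apply these maps, for each position of $x$ in turn, to a chain of forks from $b$ to $b'$. The resulting chains concatenate to show $(b,b')\in\lambda_j(Y')$.

*Coherence.* Let $r\in R'$. Every vertex of $\Gamma'_p$ has a predecessor and a successor. So in $\Gamma'_p$, the vertex $(u,r_{i_u})$ reaches some $(0,b)$ on a cycle, and $(v,r_{i_v})$ is reached from some $(0,b')$ on a cycle. These two vertices lie in one component of $\Gamma_p$. For a suitable $N$, both have closed walks of length $N$ in $\Gamma'_p$, and $\Gamma_p$ has a walk of length $N$ from the first to the second. Apply $t$ to this walk and to copies of the closed walks. We obtain walks in $\Gamma'_p$ that change the arguments of $t(b,\dots,b)$ to $b'$ one at a time. Thus $(0,b)$ reaches $(0,b')$ in $\Gamma'_p$.

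**Case 2: $R$ is absorption-free.** Let $i^*$ be the first coordinate with $|A_{i^*}|>1$. Let $E$ be a simple quotient of $A_{i^*}$ with $|E|>1$, and let $f:R\to E$ be the induced homomorphism. The algebras $E$ and $A_j$ are absorption-free, and $E$ is a factor of $A$. So Lemma 12 applies to every $Y\le R$ with $Y\in\mathcal Y$. It also applies to $Y\times E\le R\times E$, with $E$ as the last coordinate. Put $Y_e=Y\cap f^{-1}(e)$, and let $R'$ be any fibre $f^{-1}(e)$.

*Projections.* By Lemma 2, $\{(y_j,f(y))\mid y\in Y\}$ is full or the graph of a homomorphism $u$. In the second case, $f(r)=u(r_j)$ on all of $R$ by Lemma 12. We then call $j$ *determining*, and the fibres over $e$ of $R$ and of all members of $\mathcal Y$ have $j$-th projection $u^{-1}(e)$. If $j$ is not determining, they all have $j$-th projection $A_j$.

*Forks.* For $j\le i^*$, the relation $\lambda_j$ is total on the projection. For $j>i^*$, the two tuples of a fork have the same $f$-value, so $\lambda_j(Y)$ is generated by the relations $\lambda_j(Y_e)$. If $j$ is determining, these have disjoint domains, and each is a restriction of $\lambda_j(Y)$.

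Otherwise, consider $\{((b,b'),e)\mid(b,b')\in\lambda_j(Y_e)\}$. This is a subalgebra, as chains of forks can be padded to a common length. By Theorem 1(c), the equivalence relation $\theta=\bigcap_e\lambda_j(Y_e)$ absorbs $\bigcup_e\lambda_j(Y_e)$. For $(b,b')$ in the union, apply the absorbing term to $(b',b'),\dots,(b',b'),(b,b'),(b,b),\dots,(b,b)$, for each position of $(b,b')$. This gives a $\theta$-chain from $b$ to $b'$. Hence $\lambda_j(Y_e)=\theta=\lambda_j(Y)$ for all $e$. The same reasoning applies to $R$, so equality of the $\lambda_j$ is preserved.

*Coherence.* Fix a pattern $p$ and $v\in\mathbb Z_m$. Since patterns can be rotated, it suffices to join $(0,r_{i_0})$ to $(v,r_{i_v})$ in $\Gamma'_p$ for each $r\in R'$. Take a large $N\equiv v\pmod m$, and read the indices of $p$ modulo $m$. For $0\le s\le N$, let $C_s$ be the algebra of all $(r,y^1,\dots,y^N)\in R^{N+1}$ such that
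$$r_{i_0}=y^1_{i_0},\qquad y^l_{i_l}=y^{l+1}_{i_l}\ \ (l<N),\qquad y^N_{i_N}=r_{i_N},\qquad y^l\in Y_l\ \ (l>s).$$

By coherence, every $r\in R$ occurs in $C_0$. Moreover, we may prescribe any one $y^l\in R$ and satisfy the equations with all other $y^{l'}$ in $Y_{l'}$. To do so, extend the walk arbitrarily to its nearer end, and choose a matching $r$. Then complete the longer part, whose endpoints lie in one component of $\Gamma_p$. Consequently $y^s$ ranges over all of $R$ in $C_s$, and
$$S_s=\{(r,f(y^1),\dots,f(y^N))\mid(r,y^1,\dots,y^N)\in C_s\}$$
is subdirect in $R\times E^N$. Clearly $(r,f(r),\dots,f(r))\in S_N$. This tuple yields the required walk if it lies in $S_0$. So it remains to show $S_{s-1}=S_s$.

Suppose otherwise, and take the least $l$ for which the projections of $S_{s-1}$ and $S_s$ to $R\times E^l$ differ. Then $l\ge1$. By Lemma 2, their common projection $X$ to $R\times E^{l-1}$ is absorption-free, and the projection of $S_{s-1}$ to $X\times E$ is the graph of a homomorphism $\varphi$. On $C_s$, define
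$$g=\varphi(r,f(y^1),\dots,f(y^{l-1})),\qquad g'=f(y^l).$$
These surjective homomorphisms are different, but agree whenever $y^s\in Y_s$.

Let $U\le R\times E$ be the image of $(y^s,g)$. By Lemma 2, $U$ is full or the graph of a function on $R$, and it is absorption-free. The image of $(y^s,g,g')$ is not all of $U\times E$, so $g'$ factors through $U$, again by Lemma 2. We obtain different surjective homomorphisms $U\to E$ that agree on $U\cap(Y_s\times E)$. This pair of algebras is isomorphic to $Y_s\le R$ or to $Y_s\times E\le R\times E$, which contradicts Lemma 12. ∎

### 4.2 Counting

Identify $x\in A^k$ with its indicator vector in $\mathbb R^{[k]\times A}$. These vectors span an affine space of dimension $k(d-1)$. Let $\Lambda$ be the set of pairs $(i,B)$ with $i\in[k]$ and $B\subseteq A$. A point $w$ *induces* the total preorder $\preceq$ on $\Lambda$ that compares the numbers $w(i,B)=\sum_{b\in B}w_{i,b}$.

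A *type* is a pair $\tau=(\preceq,\equiv)$ of a total preorder and an equivalence relation on $\Lambda$. A nonempty subpower $Y$ *realises* $\tau$ if

- some point in the relative interior of $\mathrm{conv}\,Y$ induces $\preceq$, and
- $(i,B)\equiv(j,B')$ exactly when $y_i\in B\Leftrightarrow y_j\in B'$ holds for all $y\in Y$.

The next lemma derives coherence from comparisons of weights, an idea used by Barto and Kozik (2016).

**Lemma 15.** *A nonempty family $\mathcal Y$ of subpowers realising one type is coherent in $R=\mathrm{Sg}(\bigcup\mathcal Y)$.*

*Proof.* The relation $\equiv$ determines the unary projections of $Y$ and the components of each $\mathrm{pr}_{ij}Y$. The pairs in $A_i\times A_j$ that lie in a common component form a subalgebra. It contains every $\mathrm{pr}_{ij}Y$, and hence $\mathrm{pr}_{ij}R$. So the equivalences recorded by $\equiv$ hold on $R$.

Given $p$, $r$ and $u$, let $B_v$ be the set of $b$ such that $(v,b)$ is reachable from $(u,r_{i_u})$. On $Y_v$, $y_{i_{v-1}}\in B_{v-1}$ implies $y_{i_v}\in B_v$. Therefore $(i_{v-1},B_{v-1})\preceq(i_v,B_v)$. Going around the cycle, all these comparisons are ties. A relative interior point is a convex combination of all tuples of $Y_v$ with positive weights, so each implication is an equivalence. It then holds on $R$, which gives $r_{i_v}\in B_v$ for all $v$. ∎

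Suppose that $R$ realises $\tau$. By Lemma 15 and Theorem 14, we can fix a tuple $a(\tau,R)$ that belongs to every $Y\le R$ realising $\tau$ with $\lambda(Y)=\lambda(R)$. If $A$ has no affine factor, we choose it in all subpowers realising $\tau$, so that it depends on $\tau$ alone.

A *flag* is a sequence $(\tau_1,R_1),\dots,(\tau_s,R_s)$ in which $R_u$ realises $\tau_u$, $R_u\subseteq R_{u+1}$, and every strict comparison in $\preceq_u$ also holds in $\preceq_{u+1}$.

**Lemma 16.** *Every essential $Z$ is generated by one tuple together with the tuples $a(\tau_u,R_u)$ of a possibly empty flag.*

*Proof.* We may assume $|Z|>1$. Let $P$ be the poset of nonempty proper subalgebras of $Z$. We use three standard facts about order complexes (Björner 1995).

- The number $\mu(Z)$ is the reduced Euler characteristic of $P$, so $P$ is not contractible.
- Pointwise comparable monotone maps are homotopic.
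- A monotone map into $P$ is a homotopy equivalence if the preimage of each $P_{\le Y}$ is contractible (Quillen's fibre lemma).

Map the order complex of $P$ into $\mathbb R^{[k]\times A}$ by sending each vertex $Y$ to the barycentre of its tuples and extending affinely. An open simplex with largest vertex $Y$ is mapped into the relative interior of $\mathrm{conv}\,Y$. Subdivide the simplices along the preimages of the hyperplanes $w(i,B)=w(j,B')$.

All points of an open cell $\sigma$ of this subdivision induce the same preorder. If $R_\sigma$ is the largest vertex of the open simplex containing $\sigma$, this preorder gives a type $\tau_\sigma$ realised by $R_\sigma$. A chain of cells, each a face of the next, gives a flag.

Let $Q$ be the poset of nonempty chains of cells under inclusion. Define monotone maps $Q\to P$ by
$$T(\gamma)=R_{\max\gamma},\qquad L(\gamma)=\mathrm{Sg}\{a(\tau_\sigma,R_\sigma)\mid\sigma\in\gamma\}\subseteq T(\gamma).$$
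The order complex of $T^{-1}(P_{\le Y})$ is a subdivision of the order complex of $P_{\le Y}$, which is a cone. So $T$ is a homotopy equivalence.

Fix $z\in Z$, and suppose that $\mathrm{Sg}(L(\gamma)\cup\{z\})\neq Z$ for all $\gamma$. Then
$$T\ \supseteq\ L\ \subseteq\ \mathrm{Sg}(L\cup\{z\})\ \supseteq\ \{z\}$$
compares monotone maps into $P$. Hence $T$ is homotopic to a constant and $P$ is contractible, a contradiction. ∎

*Proof of Theorem 11.* Take the flag given by Lemma 16, whose members $R_u$ lie in $Z$. We construct increasing sets $X_u\subseteq R_u$ such that

- $X_u$ and $R_u$ have the same affine hull,
- $|X_u|\le2\dim R_u+1$, and
- some relative interior point $w_u$ of $\mathrm{conv}\,X_u$ induces $\preceq_u$.

Steinitz's theorem says that an interior point of the convex hull of a set in $\mathbb R^\delta$, $\delta\ge1$, is interior to the hull of at most $2\delta$ of its points. This gives $X_1$, where one point suffices in dimension zero.

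For the next step, let $w$ be a relative interior point of $\mathrm{conv}\,R_{u+1}$ inducing $\preceq_{u+1}$, and let $\delta=\dim R_{u+1}-\dim R_u$. If $\delta=0$, add no points. Otherwise project along the direction space of the affine hull of $R_u$. Add at most $2\delta$ tuples of $R_{u+1}$ whose images have the image of $w$ in the interior of their hull. Then $w$ is a positive convex combination of the new tuples, plus a vector in that direction space.

In both cases, for small $\varepsilon>0$, the point $w_{u+1}=(1-\varepsilon)w_u+\varepsilon w$ is a positive convex combination of $X_{u+1}$. It induces $\preceq_{u+1}$, because this preorder keeps the strict comparisons of $\preceq_u$.

The relations $\lambda_j(R_u)$ increase with $u$, and at most $d-1$ merges of classes occur for each $j$. So there are increasing sets $X'_u\subseteq R_u$, of size at most $2k(d-1)$, whose forks generate all the $\lambda_j(R_u)$. The subalgebra $\mathrm{Sg}(X_u\cup X'_u)\le R_u$ realises $\tau_u$ and has the same $\lambda$ as $R_u$. It therefore contains $a(\tau_u,R_u)$. By Lemma 16, $Z$ is generated by at most $4k(d-1)+2\le4kd$ tuples. There are at most $d^{4k^2d}$ such subpowers.

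If $A$ has no affine factor, $Z$ is determined by one tuple and the sequence of distinct types in a flag. Along a flag, both $\preceq$ and $\equiv$ only get finer, so this sequence has length at most $2|\Lambda|$. Each of the two refining sequences is described by a linear order of $\Lambda$ in which all classes are intervals, and by the time, if any, at which each pair of neighbours is separated. This leaves $d^k|\Lambda|^{O(|\Lambda|)}=2^{O(k\log k)}$ possibilities. ∎

## 5 Consistency

Theorem 11 enters only in the analysis of our algorithm. The algorithm itself rests on the following facts, which hold for any fixed algebra $A$ with $d$ elements and finitely many basic operations.

**Lemma 17.** (a) *If $\pi$ deletes one coordinate, then for all $R\le A^k$ and $Z'\le A^{k-1}$,*
$$\mu(Z')\,[\![Z'\subseteq\pi R]\!]=\sum_{Z:\ \pi Z=Z'}\mu(Z)\,[\![Z\subseteq R]\!].\tag{2}$$

(b) *If $Z$ is essential, so is $\pi Z$.*

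(c) *The essential subpowers of $A^k$ and their $\mu$-values can be listed in time polynomial in their number and in $d^k$.*

*Proof.* (a) The right side is the sum of $(-1)^{|X|}$ over all $X\subseteq R$ with $\mathrm{Sg}(\pi X)=Z'$. The signs of the nonempty subsets of a nonempty fibre add up to $-1$. So the sets with a given projection $X'\subseteq\pi R$ contribute $(-1)^{|X'|}$, and summing over $X'$ gives the left side.

(b) Suppose that $\mu(Z')=0$ and that $R$ is a minimal essential subpower with $\pi R=Z'$. Then (2) reads $0=\mu(R)$, a contradiction.

(c) For $z\in Z$ we have Weisner's identity
$$\sum_{Y:\ \mathrm{Sg}(Y\cup\{z\})=Z}\mu(Y)=0,\tag{3}$$
obtained by pairing sets that differ only in $z$. So every essential $Z$ arises by adding one generator to a smaller subpower with nonzero $\mu$. Start from $\emptyset$ and process these candidates in order of size. For each candidate compute $\mu(Z)=-\sum_{Y<Z}\mu(Y)$, and generate further candidates from it only if the value is nonzero. By induction, all nonzero terms of this sum are already known. ∎

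Let $\mathcal K$ have size $n$ and width $k$. In time $2^{O(k)}\mathrm{poly}(n)$ we find a tree decomposition with bags of size at most $2k$ (Korhonen 2021). We keep a variable in a bag if all its vertices are there. Every clique lies in a bag, so this is a tree decomposition on individuals and variables. The variables of a bag have at most $4^k$ joint valuations.

We bring the decomposition into the usual normal form, with $O(kn)$ nodes and with empty bags at the leaves and the root. Each inner node introduces or forgets one element, joins two equal bags, or *applies* one axiom or BN table whose elements lie in its bag. Every axiom and table is applied exactly once. A *local product* is a product of rational-valued functions, one for each applying node, each depending only on the variables in that node's bag.

**Theorem 18.** *Let $\mathcal T'\subseteq\mathcal T$ be consistent, with structure $\mathbb B$, and let $\psi$ be a local product. A structured circuit of size $F(k)\cdot n$ for $\omega\mapsto\psi(\omega)[\![\mathcal A_\omega\to\mathbb B]\!]$ can be built in time $F(k)\cdot\mathrm{poly}(n)$. Its variable tree depends only on the decomposition.*

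*Proof.* Suppose first that $\mathcal T'$ has level at least 2. Let $A$ be its algebra, reduced to finitely many operations as follows. At level 4 keep none, and at level 3 keep a cyclic one. At level 2 there are finitely many candidates for an affine factor, each given by a subset, a partition and a group structure. Keep one operation refuting each candidate. By Theorem 11, or trivially at level 4, each bag has at most $F(k)$ essential subpowers. We list them using Lemma 17(c).

Let $u$ be a node and $I$ the set of individuals in its bag. Fix a valuation $\eta$ of the variables in the bag, and a valuation $\xi$ of those already forgotten. Let $R_u\le A^I$ consist of the assignments that extend to the forgotten individuals so as to satisfy all assertions applied so far whose contexts hold. Let $\psi_u$ be the product of the factors applied so far. For each $\eta$ and each essential $Z\le A^I$, we construct a gate
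$$G_u[\eta,Z](\xi)=\psi_u\cdot[\![Z\subseteq R_u]\!].$$
At a leaf this is the constant 1. At an inner node it is obtained from the gates of the children as follows.

- **Application.** Multiply by the local factor. For an assertion $\alpha^\kappa$, also multiply by $0$ if $\eta\models\kappa$ and some tuple of $Z$ violates $\alpha$.
- **Join.** Multiply the corresponding gates of the two children, since their relations are intersected.
- **Introducing a variable.** Copy the gate.
- **Forgetting a variable $X$.** Sum over its values $x$, multiplying each gate by the leaf gate $[\![X=x]\!]$.
- **Introducing an individual.** Copy the gate for $\pi Z$, which exists by Lemma 17(b).
- **Forgetting an individual.** Use (2), divided by $\mu(Z')$.

Each node with one child receives an extra leaf, which is labelled $X$ if the node forgets $X$. This defines the variable tree. At the root, the only essential subpower consists of the empty tuple, and its gate is the required function. The size and time bounds follow.

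Now suppose that $\mathcal T'$ has level 1. There is a finite set of trees such that a structure fails to map to $\mathbb B$ iff one of the trees maps to it (Larose et al. 2007, Theorem 2.5). After choosing roots, view these trees as concepts built from unary relations by $\sqcap$, $\exists r$ and $\exists r^-$.

For every individual and every atomic or existential subconcept, introduce a bit $b$ for its truth value. Each bit must satisfy an equation $b=\bigvee_l e_l$. Here $e_l$ concerns one assertion, and depends only on its context and on the bits of its individuals for smaller subconcepts. In every world these equations have a unique solution. Moreover, with $0^0=1$,
$$[\![b=\textstyle\bigvee_l e_l]\!]=\displaystyle\sum_{s\in\{0,1\}}b^{1-s}(1-2b)^s\prod_l(1-se_l).$$
Multiply these expressions, together with a factor for each individual that forbids the root concepts. This writes $[\![\mathcal A_\omega\to\mathbb B]\!]$ as a sum, over constantly many bits per individual, of a product of factors that each fit in a bag.

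Index the gates by $\eta$ and by the bits of the individuals in the bag. Proceed as above, but on forgetting an individual multiply by its own factor and sum over its bits. This uses $2^{O(k)}$ gates and products per node. ∎

*Proof of Theorem 9(1).* Write $\mathbb B_{\mathcal T'}$ for the structure of $\mathcal T'$. By Lemma 4 and inclusion–exclusion,
$$[\![\mathcal O_\omega\text{ is consistent}]\!]=\sum_{\substack{\mathcal T'\subseteq\mathcal T\\ \text{consistent}}}\ \sum_{\mathcal T''\subseteq\mathcal T'}(-1)^{|\mathcal T'\setminus\mathcal T''|}\,[\![\mathcal T_\omega\subseteq\mathcal T'']\!]\,[\![\mathcal A_\omega\to\mathbb B_{\mathcal T'}]\!].$$
The function $[\![\mathcal T_\omega\subseteq\mathcal T'']\!]$ is the local product of $[\![\omega\not\models\kappa]\!]$ over the labelled GCIs $\alpha^\kappa$ with $\alpha\notin\mathcal T''$. Theorem 18 thus gives circuits for the constantly many summands, all on one variable tree. Subtracting their signed sum from 1 gives a circuit for $\phi^\bot_{\mathcal K}$.

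Next, include the tables of $\mathcal B$ in the local products, and sum over all worlds by summing at the leaves. This computes $1-P_{\mathcal B}(\phi^\bot_{\mathcal K})$, and hence decides consistency. Each gate evaluates to a signed sum of $2^{O(n)}$ products of distinct table entries, which has polynomial bit length. The coefficients from (2) have $2^{O(k)}$ bits. ∎

## 6 Lower Bounds

Fix a node of a variable tree. Arrange the values of a circuit in a matrix whose rows are the valuations of the variables below this node, and whose columns are the valuations of the others. By induction along the path to the root, the output is a sum of terms $g\cdot h_g$. Here $g$ ranges over the gates of the node, and $h_g$ depends only on the other variables. So the rank of the matrix is at most the size of the circuit.

Furthermore, given $3M$ variables, some node has at least $M$ of them below it and at least $M$ outside. To find it, descend from the root to the child with more of these variables, until at most $2M$ remain.

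We use the following families $\mathcal C$ of subsets of $D^\ell$:

- at level 2, $D=\{0,1\}$ and the sets defined by $x_i=x_j$, $x_i=0$ or $x_i=1$;
- at level 3, $D=\mathbb F_p$ for a suitable prime $p$, and the affine hyperplanes;
- at level 4, $D=\{0,1\}$ and the complements of single points.

They can be simulated by standard gadgets (cf. Larose and Tesson 2009).

**Lemma 19.** *Let $\mathcal T'$ have level 2, 3 or 4, and let $\ell\ge3$. There are a* base *ABox and a* gadget *ABox for each $C\in\mathcal C$, each with $O(\ell)$ individuals and assertions, with the following properties. A gadget has bounded treewidth once the base individuals are deleted. The TBox $\mathcal T'$, the base, and any collection of gadget copies sharing only base individuals are jointly consistent iff the corresponding sets $C$ have a common point.*

*Proof.* Include a copy of $\mathbb B$ in the base. Since $\mathbb B$ is a core, we may compose with an automorphism and assume that homomorphisms fix this copy. To force an individual $x$ to take the value $b$, repeat the facts of the copy with $x$ in place of $b$. Any other value would give a non-injective endomorphism.

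Every subpower of the algebra of $\mathcal T'$ is definable by an existentially quantified conjunction of relations of $\mathbb B$, constants and equalities (Geiger 1968). If the subpower does not force two coordinates to be equal, the equalities can be eliminated by substitution. The definition is then an ABox of constant size.

At level 4, apply this to the preimages of ternary clauses on a two-element factor whose operations are projections. The complement of a point is a clause of length $\ell$. Write it as a chain of ternary clauses with private auxiliary variables.

At level 3, take an affine factor and a prime $p$ dividing its order. Pass to the subalgebra $\{x\mid px=0\}$, which is a nonzero vector space over $\mathbb F_p$. Use the preimages of $x+y=z$ and of constants, and write an equation as a chain of $O(\ell)$ additions. We identify $\mathbb F_p$ with a line of this space. A linear retraction onto the line shows that a system is solvable in the space iff it is solvable in $\mathbb F_p$.

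At level 2, call homomorphisms $h,h':\mathbb B^2\to\mathbb B$ *adjacent* if $(h(x),h'(y))$ and $(h'(x),h(y))$ are $r$-edges for every role $r$ and every $r$-edge $(x,y)$ of $\mathbb B^2$. Adjacency is reflexive and symmetric. We claim that there is no path $h_0,\dots,h_s$ from the first projection to the second.

Suppose there is one. Since $\mathcal T'$ does not have level 1, the minimal structures that do not map to $\mathbb B$ have unbounded diameter (Larose et al. 2007, Theorem 2.5). Take one with facts $\alpha_1,\alpha_2$ whose elements are at distance greater than $s$. Let $\varphi_i$ be a map to $\mathbb B$ that satisfies all facts except $\alpha_i$. Put $\delta(x)=\min(s,\mathrm{dist}(x,\alpha_2))$. The map $x\mapsto h_{\delta(x)}(\varphi_1(x),\varphi_2(x))$ equals $\varphi_1$ on $\alpha_2$ and $\varphi_2$ on $\alpha_1$. It satisfies all other facts by adjacency, so it is a homomorphism. This contradiction proves the claim.

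Now represent each $x_i$ by a copy of $\mathbb B^2$ in the base. Express $x_i=x_j$ by adjacency. Express $x_i=0$ and $x_i=1$ by forcing the first and the second projection, respectively. A Boolean solution gives a homomorphism by using the projections. Conversely, given a homomorphism, put $x_i=0$ iff the map on the $i$-th copy is connected to the first projection. ∎

*Proof of Theorem 9(2).* All variables below are Boolean, independent and uniform.

At level 1, take variables $X_1,\dots,X_{3\ell}$ and $S_{ij}$ for $i<j$. For each pair $i<j$, take a copy of a fixed inconsistent ontology on fresh individuals, labelled with $X_i\wedge X_j\wedge S_{ij}$. The width is $3\ell+O(1)$. In any variable tree, some node separates $\ell$ of the $X_i$ from $\ell$ others. Fix the $S_{ij}$ to select a matching between these two groups. The resulting submatrix is $[\![U\cap U'\ne\emptyset]\!]$ for $U,U'\subseteq[\ell]$, which has rank $2^\ell-1$.

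At the other levels, choose $\mathcal T'$ of the same level as $\mathfrak S$, and label it and the base with the empty context. Let $M=|\mathcal C|$. Take variables $X_i$ and $S_{i,C}$ for $i\in[3M]$ and $C\in\mathcal C$. For each $(i,C)$, add a fresh gadget for $C$ labelled with $X_i\wedge S_{i,C}$. The KB has size $\mathrm{poly}(M,\ell)$. Its width is $O(\ell)$: put the base individuals in every bag, and use a separate subtree for each $i$.

Some node of the variable tree separates $M$ of the $X_i$ from $M$ others. Fix the $S_{i,C}$ so that each of these two groups switches the members of $\mathcal C$ bijectively, and all other gadgets are off. Let $\mathcal L$ be the lattice of intersections of members of $\mathcal C$, and let $\mu_{\mathcal L}$ be its Möbius function from $\emptyset$. We obtain the submatrix
$$[\![U\cap U'=\emptyset]\!]=\sum_{Z\in\mathcal L}[\![Z\subseteq U]\!]\,\mu_{\mathcal L}(Z)\,[\![Z\subseteq U']\!]\qquad(U,U'\in\mathcal L).$$
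The inclusion matrix is unitriangular, so the rank is the number of $Z$ with $\mu_{\mathcal L}(Z)\ne0$. We check that this includes every $Z$. Points have value $-1$, and (3) holds in $\mathcal L$ with its join in place of $\mathrm{Sg}$.

- At level 2, a nonempty $Z$ fixes some coordinates and divides the rest into $s$ blocks of equal coordinates. Let $z\in Z$ be zero on these blocks. For $s\ge1$, the proper $Y$ in (3) are those obtained by setting exactly one block to 1. Writing $\mu_s$ for $\mu_{\mathcal L}(Z)$, we get $\mu_s=-s\mu_{s-1}\ne0$. Counting partitions gives $|\mathcal L|=2^{\Omega(\ell\log\ell)}$.
- At level 3, let $Z$ be an affine subspace of dimension $s\ge1$. The proper $Y$ in (3) are its $p^s-1$ hyperplanes avoiding $z$. So $\mu_s=-(p^s-1)\mu_{s-1}\ne0$, and $|\mathcal L|\ge p^{\lfloor\ell^2/4\rfloor}$.
- At level 4, $\mathcal L$ is the power set of $\{0,1\}^\ell$. So $\mu_{\mathcal L}=\pm1$ and $|\mathcal L|=2^{2^\ell}$.

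Taking $\ell$ proportional to $k$ finishes the proof. ∎

*Proof of Theorem 9(3).* We address clauses in binary, as Lampis and Mitsou (2017) do. Given a 3-CNF formula with $M$ clauses, give them distinct addresses in $\{0,1\}^\ell$ with $\ell=O(\log M)$. Its variables become independent uniform variables of the BN. Label a TBox $\mathcal T'$ of level 4 and the base with the empty context.

For every literal of a clause, add a gadget excluding the address of the clause, with that literal as its context. Exclude the unused addresses in the empty context. A restriction $\mathcal O_\omega$ is then inconsistent iff $\omega$ satisfies every clause. So the KB is inconsistent iff the formula is satisfiable.

The KB has polynomial size and width $O(\log M)$. An algorithm running in time $2^{2^{o(k)}}\mathrm{poly}(n)$ would therefore decide 3-SAT in time $2^{M^{o(1)}}$, contrary to ETH. ∎

## 7 Subsumption and Instance Checking

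The upper bounds carry over to probabilistic entailment. Let $\alpha$ be $C\sqsubseteq D$ or $C(a)$. The probability $P_{\mathcal K}(\alpha^\kappa)$ is the infimum, over all probabilistic models, of the mass on which $\kappa$ fails or $\alpha$ holds. In the first case, let $\mathcal K'$ extend $\mathcal K$ by $(C\sqcap\neg D)(a)^\kappa$ for a fresh individual $a$. In the second case, let it extend $\mathcal K$ by $(\neg C)(a)^\kappa$.

**Corollary 20.** *Let $\mathcal K$ be consistent, and let $\mathcal K'$ be over the fixed schema $\mathfrak S$, with size $n$ and width $k$. Then $P_{\mathcal K}(\alpha^\kappa)$ can be computed exactly in time $F(k)\cdot\mathrm{poly}(n)$.*

*Proof.* As in Botha et al. (2020), the infimum is attained by choosing a countermodel of $\alpha$ in every world that has one. A world of positive probability lies in $\phi^\bot_{\mathcal K'}$ iff it satisfies $\kappa$ and $\mathcal O_\omega\models\alpha$. Hence
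$$P_{\mathcal K}(\alpha^\kappa)=1-P_{\mathcal B}(\kappa)+P_{\mathcal B}(\phi^\bot_{\mathcal K'}).$$
Theorem 9 gives the last term. The term $P_{\mathcal B}(\kappa)$ is the sum of a local product over all worlds, and takes time $2^{O(k)}\mathrm{poly}(n)$. ∎

Comparing this value with a threshold decides positive entailment, almost certain entailment and entailment with probability at least $p$, within the same bound.

## 8 Conclusions

Over a fixed schema, the inconsistent worlds of a $\mathcal{BALC}$ knowledge base have a representation that supports weighted model counting and has linear size when the width is bounded. We have determined the optimal dependence of its size on the width, for every schema that admits an inconsistency. Assuming ETH, consistency can be decided in time $2^{\mathrm{poly}(k)}\mathrm{poly}(n)$ exactly when classical ABox consistency is in P for every subset of the TBox. In that case the exponent $O(k^2)$ always suffices.

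Two questions remain. At levels 2 and 3, our lower bounds concern structured circuits, and an algorithm that only decides consistency might be faster. We have also not optimised the dependence on the schema, which would matter in an implementation.
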